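# Strong Minimality of Abnormal Geodesics of Finite Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider smooth embedded abnormal geodesics, for distributions of any rank, whose second variation is coercive in some negative Sobolev norm $H^{-k}$ of the control. The theorem of Agrachev and Sarychev corresponds to $k=1$. The third variation and the metric define two constants $\kappa$ and $\mu$. If $\kappa<\infty$ and $\kappa\mu<1$, the geodesic is the unique shortest path in a neighborhood of its image. If $\kappa\mu>1$ and the corank is 1, it is not $W_{1,1}$-locally minimal. Under the Strong Legendre Condition of order $k$ we obtain minimality for every metric, provided that there are no conjugate points and the covector annihilates an explicit finite list of Lie brackets. For non-normal geodesics of corank 1 the bracket condition is also necessary.

## 1 Introduction

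The subject of this paper is the length minimality of abnormal geodesics. Let $D$ be a distribution on a Riemannian manifold $M$. A Lipschitzian path tangent to $D$ is called admissible, and one looks for the shortest admissible path between two points. Besides the normal geodesics, the candidates include the critical points of the end-point mapping. These are the abnormal geodesics, and $D$ alone determines them.

Montgomery [14] found a minimizer which is not normal. Liu and Sussmann [13] proved that, in rank 2, short abnormal arcs satisfying the Strong Generalized Legendre Condition are minimal. Agrachev and Sarychev [2, Theorem 3] proved that such an arc, if embedded, is $W_{1,1}$-locally minimal for every metric as long as it has no conjugate points; see also [1, Ch. 12]. Results for higher rank are due to Agrachev and Sarychev [4], Dmitruk [10] and Boarotto [6]. In all this work the second variation dominates the squared $L_2$-norm of the first primitive of the control.

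Less is known when the Legendre form degenerates. Zelenko [18] studied rigidity in this situation. Paddeu and Socionovo [15] showed that minimality may then depend on the metric. Boarotto, Paddeu and Socionovo [9] found a necessary and sufficient condition for certain $C^1$-isolated curves with a degeneracy point, in a family of structures on $\mathbb R^3$. Necessary conditions of third and higher order were obtained in [7, 8], assuming that the domain of the higher differential has finite codimension.

Here we ask only that the second variation dominate *some* iterated primitive of the control. The Legendre form may vanish at points, in some directions, or identically. The rank and the dimension are arbitrary, and the geodesic is assumed smooth and embedded. There are two kinds of results.

* Theorem 1 gives a threshold $\kappa\mu=1$ for minimality, exact in corank 1. The constant $\kappa$ compares the third variation with the second, and $\mu$ measures the first variation of length.
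* Theorems 3–5 make the answer explicit under the Strong Legendre Condition of any order $k$. The absence of conjugate points and a bracket condition $(B_k)$ imply minimality for every metric. For a non-normal geodesic whose subarcs have corank 1, these conditions characterize the minimality of all interior subarcs.

In rank 2, $(B_k)$ is empty for $k\le2$. Thus $k=1$ gives the theorem of [2], and the same statement holds for $k=2$, although the geodesic need not be rigid. For $k\ge3$ it is false without $(B_k)$. We do not decide the borderline case $\kappa\mu=1$, and our sufficient conditions require the coercivity just described. In particular they do not contain the results of [9].

Several tools are borrowed. The excess functional of Section 3 comes from [13]. The Legendre conditions of higher order go back to [12], and the treatment of conjugate points follows [11, 16, 3]. Absorbing cubic terms into an $H^{-k}$-coercive quadratic term by interpolation is an idea of Beauchard and Marbach [5], who used it for local controllability.

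Sections 2 and 3 fix notation and reduce the problem to a control system. Section 4 introduces the variations and conjugate points. The main results are stated in Section 5, and Section 6 contains an application to analytic 2-distributions and two examples. The longer proofs are in Section 7.

## 2 Preliminaries

Vector fields are derivations, and $[X,Y]=XY-YX$. The constants in $\lesssim$ and $O(\cdot)$ do not depend on the controls. Estimates of vector fields hold in each $C^m$-norm.

A function $u\in L_2([0,T];\mathbb R^r)$ is extended by zero, and $\|u\|$ is its $L_2$-norm. For an integer $k\ge1$ put
$$Iu(t)=\int_{-\infty}^tu,\qquad \omega(u)=\sup|Iu|,\qquad \|u\|_{-k}=\|I^ku\|_{L_2(0,T+1)}.$$
Then $\|u\|_{-k}\lesssim\omega(u)\lesssim\|u\|$. On $[T,T+1]$ the function $I^ku$ is a polynomial of degree less than $k$, so $|I^au(T)|\lesssim\|u\|_{-k}$ for $1\le a\le k$. Integration by parts gives
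$$\Big|\int_0^T\varphi u\,dt\Big|\lesssim\|\varphi\|_{C^k}\|u\|_{-k}.\tag{2.1}$$

For $u\ne0$ let $\rho=(\|u\|_{-k}/\|u\|)^{1/k}\lesssim1$. Then, on $[0,T+1]$,
$$\|I^au\|\lesssim\rho^a\|u\|,\qquad \sup|I^au|\lesssim\rho^{a-1/2}\|u\|,\qquad1\le a\le k.\tag{2.2}$$
The first estimate is the interpolation inequality $\|W^{(j)}\|\lesssim\|W\|^{1-j/k}\|W\|_{H^k}^{j/k}$ for $W=I^ku$. The second follows from $\sup|I^au|^2\le2\|I^au\|\,\|I^{a-1}u\|$. In particular, as $\delta\to0$,
$$\|u\|=O(\delta),\quad\|u\|_{-k}=O(\delta^2)\quad\Longrightarrow\quad\omega(u)=o(\delta).\tag{2.3}$$

We shall also use that a dense linear subspace of a Hilbert space has dense intersection with every closed subspace of finite codimension.

## 3 Minimal Paths and Abnormal Geodesics

Let $\dim M=n$, let $D$ have rank $r+1\ge2$, and let $\hat q:[0,T]\to M$ be a smooth admissible embedding with end-points $q^0,q^1$. These assumptions hold throughout.

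**Definition 3.1** The path $\hat q$ is *weakly* (respectively *strongly*) *minimal* if no admissible path from $q^0$ to $q^1$ in some $W_{1,\infty}$- (respectively $W_{1,1}$-) neighborhood of $\hat q$ is shorter. It is *strictly $C^0$-minimal* if its image has a neighborhood in $M$ in which every admissible path from $q^0$ to $q^1$ is longer, except for the monotone reparametrizations of $\hat q$.

Each of these properties implies the preceding one.

Near the arc choose a frame $f,g_1,\dots,g_r$ of $D$ such that $\hat q$ is a trajectory of $f$. This frame stays fixed. The flow of $f$ identifies a neighborhood $\mathcal O$ of the arc with a bounded open subset of $\mathbb R^n$ in which $f=\partial/\partial x_1$ and $\hat q(t)=tf$. After shrinking $\mathcal O$, we extend the $g_i$, and any 1-form under consideration, to $\mathbb R^n$ with compact support. Admissible paths in $\mathcal O$ starting at $q^0$ satisfy
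$$\dot q=(1+\dot v)f+\sum_iu_ig_i(q),\qquad q(0)=0,\quad v(0)=0.$$
The control is $\xi=(\dot v,u)$. The end-point mapping $F(\xi)=q(T)-q^1$ is smooth on $L_2$.

In these coordinates the solutions of the adjoint equation are constant. So $\hat q$ is an *abnormal geodesic* if a constant covector $\psi\ne0$ annihilates $f$ and all $g_i(\hat q(t))$. We assume this and fix $\psi$. The *corank* is the dimension of the space of such covectors. All notions apply to subarcs $\hat q|_{[t_1,t_2]}$, with the same frame and covector. A subarc is *interior* if $0<t_1<t_2<T$.

Given a metric, let $\alpha=\langle f,\cdot\rangle/|f|$, and define the *excess* of a path in $\mathcal O$ by
$$\mathcal E(q)=\int\big(|\dot q|-\alpha(\dot q)\big)dt=\frac12\int|\dot q|\,\Big|\frac{\dot q}{|\dot q|}-\frac f{|f|}\Big|^2dt.$$
Then
$$\operatorname{length}(q)-\operatorname{length}(\hat q)=\mathcal E(q)+\int_q\alpha-\int_{\hat q}\alpha.\tag{3.1}$$
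A path from $q^0$ to $q^1$ has zero excess only if it is a monotone reparametrization of $\hat q$.

Let $|\cdot|_0$ be a metric for which the frame is orthonormal, with length $L_0$ and excess $\mathcal E_0$. The radial projection between the unit spheres of two Euclidean norms is bi-Lipschitz, with constants tending to 1 as the norms approach each other. Hence $\mathcal E\lesssim\mathcal E_0\lesssim\mathcal E$. If the frame is orthonormal for the given metric at the points of $\hat q$, then $\mathcal E/\mathcal E_0\to1$ uniformly over admissible paths as their neighborhood shrinks to the arc.

**Lemma 3.2 (Reduction Lemma)** *Parametrize an admissible path in $\mathcal O$ from $q^0$ to $q^1$ on $[0,T]$ with constant $|\cdot|_0$-speed. Then $L_0\lesssim1+\mathcal E_0$ and*
$$\|\xi\|^2=2\mathcal E_0+\frac{(\mathcal E_0+v(T))^2}T,\qquad\|\dot v\|_{L_1}\le|v(T)|+\|\xi\|^2.\tag{3.2}$$
*Moreover, $\|\xi\|\to0$ as $\mathcal E_0\to0$.*

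*Proof.* Let $c=L_0/T$. We have $2\dot v=c^2-1-|\xi|^2$ and $\mathcal E_0=(c-1)T-v(T)$. Integrating the first identity, and then its absolute value, gives (3.2).

Next, $|u|^2\le2c\,(c-1-\dot v)$, so $\|u\|_{L_1}^2\le2L_0\mathcal E_0$. The first coordinate of the equation $F(\xi)=0$ gives $|v(T)|\lesssim\|u\|_{L_1}\lesssim(L_0\mathcal E_0)^{1/2}$. Since $L_0=T+\mathcal E_0+v(T)$, the other assertions follow. □

## 4 The First, Second and Third Variations along Abnormal Geodesics

For $c\in\mathbb R^r$ let $Y_tc=\sum c_ig_i(\cdot+tf)$. The derivative $Y_t^{(a)}$ in $t$ is obtained by replacing $g_i$ with $g_i^a=(\operatorname{ad}f)^ag_i$. Put
$$X_t=Y_tu(t),\qquad Z_t=\int_0^tX_s\,ds,\qquad\chi(x)=\psi x,\qquad\sigma(X,X')=\psi[X,X'](0).$$
Since $\psi Y_t(0)\equiv0$ on $[0,T]$, differentiation in $t$ shows that for every $u$
$$(fZ_T\chi)(0)=0.\tag{4.1}$$
Integration by parts gives $Z_t=P_t+R_t$, where
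$$P_t=\sum_{a=1}^k(-1)^{a-1}Y_t^{(a-1)}I^au(t),\qquad R_t=(-1)^k\int_0^tY_s^{(k)}I^ku(s)\,ds.\tag{4.2}$$
Thus $Z_t$ and $P_t$ are $O(\omega(u))$, while $R_t$ and $Z_T$ are $O(\|u\|_{-k})$.

The first variation is $F'(0)\xi=v(T)f+Z_T(0)$. Let $Au$ be the class of $Z_T(0)$ modulo $\mathbb Rf$, and let $\mathcal K=\ker A\subset L_2$. Fixing a complement of $\mathcal K$ which consists of smooth functions, we write
$$u=u'+z,\qquad u'\in\mathcal K,\qquad\|z\|_{C^k}\lesssim|Au|.\tag{4.3}$$

**Definition 4.1** The *second* and *third variations* are
$$Q(u)=\frac12\int_0^T\sigma(Z_t,X_t)\,dt,\qquad C(u)=\frac13\int_0^T\psi[Z_t,[Z_t,X_t]](0)\,dt.$$

The polar form of $Q$ is
$$Q(\bar u,u)=\frac12\int_0^T\sigma(\bar Z_t-\bar Z_T,X_t)\,dt+\frac14\sigma(\bar Z_T,Z_T).\tag{4.4}$$
From (2.1), (4.4) and the trilinearity of the integrand of $C$ we get
$$|Q(z,u)|\lesssim\|z\|_{C^k}\|u\|_{-k},\qquad|C(u+z)-C(u)|\lesssim\|z\|\,(\omega(u)+\|z\|)(\|u\|+\|z\|).\tag{4.5}$$

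Any 1-form on $\mathbb R^n$ can be written as $\alpha=d\varphi+\alpha'$ with $\alpha'(f)\equiv0$. Put
$$\ell_\alpha(u)=\int_0^T\sum_i\alpha'(g_i)(\hat q(t))\,u_i(t)\,dt.$$
For $(\dot v,u)\in\ker F'(0)$ this is the first variation of $\int_q\alpha$. When $\alpha$ comes from the metric as in (3.1), it is the first variation of length, and we denote it by $\ell$. By the Lagrange multiplier rule, $\hat q$ is *normal* exactly when $\ell$ vanishes on $\mathcal K$.

**Definition 4.2** The geodesic is *$k$-coercive* if $Q(u)\ge c\|u\|_{-k}^2$ on $\mathcal K$ for some $c>0$. In this case we set
$$\kappa=\limsup_{u\in\mathcal K,\ \|u\|=1,\ Q(u)\to0}\frac{|C(u)|}{Q(u)^{1/2}}\in[0,\infty],\qquad\mu(\alpha)=\sup_{u\in\mathcal K\setminus0}\frac{\ell_\alpha(u)}{Q(u)^{1/2}}.$$
We write $\mu$ for $\mu(\alpha)$ when $\alpha$ comes from the metric.

Unit vectors with $Q(u)\to0$ exist because $Q$ is weakly continuous on $L_2$. The number $\mu(\alpha)$ is finite by (2.1).

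We now introduce three conditions, in which the brackets are evaluated at all points $\hat q(t)$.

* $(G_k)$: $\psi[g_i^a,g_j^b]=0$ whenever $a+b\le2k-2$.
* $(L_k)$, the *Strong Legendre Condition of order $k$*: $(G_k)$ holds, and the matrix $\gamma_t=(\psi[g_i^k,g_j^{k-1}])_{ij}$ is positive definite.
* $(B_k)$: $\psi[g_i^a,[g_j^b,g_l^c]]=0$ whenever $a+b+c\le k-2$.

Differentiating $(G_k)$ shows that $\gamma_t$ is symmetric and that $(\psi[g_i,g_j^{2k-1}])_{ij}=(-1)^k\gamma_t$. Up to the sign of $\psi$, $(L_1)$ consists of the Goh condition and the Strong Generalized Legendre Condition. The condition $(B_1)$ is empty. For $r=1$, $(B_2)$ holds trivially and $(B_3)$ reads $\psi[g,[g,[f,g]]]=0$.

For the rest of this section assume $(L_k)$. Then $\sigma(P_t,X_t)=0$. Integrating $\sigma(R_t,\dot P_t)$ by parts, we find, with $W=I^ku$,
$$2Q(u)=\int_0^T\gamma_t(W,W)\,dt+\int_0^T\sigma(R_t,\dot R_t)\,dt+\sigma(R_T,P_T).\tag{4.6}$$

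Let $H$ be the Hilbert space of generalized functions $u$ supported in $[0,T]$ with $\|u\|_{-k}<\infty$. Both $A$ and $Q$ extend continuously to $H$. For a closed interval or a point $J\subset[0,T]$, let $\mathcal K_J$ consist of the $u\in H$ supported in $J$ with $Au=0$. If $J$ is not a point, the smooth elements supported in its interior are dense in $\mathcal K_J$.

By (4.6), $Q$ is the square of an equivalent norm on $H$ plus a weakly continuous form. Therefore
$$u_j\rightharpoonup u,\quad\|u_j\|_{-k}=1,\quad\limsup Q(u_j)\le0\quad\Longrightarrow\quad u\ne0,\quad Q(u)\le0.\tag{4.7}$$
In particular, $Q$ is not nonpositive on any infinite-dimensional subspace.

The elements of $H$ supported at a point $t$ are combinations of $\delta_t,\dots,\delta_t^{(k-1)}$. On them $Q=0$, as one sees by writing (4.6) for intervals shrinking to $t$. Also, $\mathcal K_{\{t\}}=0$ exactly when the vectors $f$ and $g_i^a$, $0\le a<k$, are linearly independent at $\hat q(t)$. We then call $t$ a *point of independence*.

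**Definition 4.3** An instant $t\in[0,T]$ is *conjugate* if the restriction of $Q$ to $\mathcal K_{[0,t]}$ has a nontrivial kernel.

Thus $0$ is conjugate exactly when it is not a point of independence. For $k=1$ this never happens, and for $k=r=1$ the definition is that of [2].

**Proposition 4.4** *Assume $(L_k)$.*

*(a) The geodesic is $k$-coercive if and only if $[0,T]$ contains no conjugate point.*

*(b) All but finitely many $t$ are points of independence. Each point of independence has a neighborhood in $[0,T]$ which defines a $k$-coercive subarc.*

*(c) If $Q\ge0$ on $\mathcal K$ and all subarcs have corank 1, then every interior subarc is $k$-coercive, and every $t\in(0,T)$ is a point of independence.*

*Proof.* If $Q$ is positive on $\mathcal K_J\setminus0$, then it is coercive on $\mathcal K_{J'}$ for some neighborhood $J'$ of $J$ in $[0,T]$. Otherwise (4.7), applied along neighborhoods shrinking to $J$, gives a contradiction.

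(a) Coercivity clearly excludes conjugate points. Conversely, suppose there are none, and let $\tau$ be the supremum of the $t$ for which $Q$ is positive on $\mathcal K_{[0,t]}\setminus0$. By the first observation $\tau>0$. By density $Q\ge0$ on $\mathcal K_{[0,\tau]}$, and being nondegenerate it is positive there. The same observation gives $\tau=T$ and coercivity.

(b) The second assertion is the first observation with $J=\{t\}$. By (4.4) and (4.1), the spaces $\mathcal K_{\{t\}}$ are mutually $Q$-orthogonal. So $Q$ vanishes on their sum, which must be finite-dimensional.

(c) Let $\bar u\in\mathcal K_{[t_1,t_2]}$, $0<t_1\le t_2<T$, and $Q(\bar u)=0$. It suffices to prove $\bar u=0$.

Since $Q\ge0$ on $\ker A$, the functional $Q(\bar u,\cdot)$ factors through $A$. So does $u\mapsto\sigma(\bar Z_T,Z_T)$, by (4.1). Let $x_t$ be the 1-jet at $0$ of $\bar Z_t-\bar Z_T$. It is a generalized function of $t$ with values in a finite-dimensional space, and it vanishes for $t>t_2$. By (4.4) there is a covector $\nu$ such that $\nu f=0$ and $\sigma(x_t,Y_t)=\nu Y_t(0)$ on $(0,T)$.

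The subarc $[t_2,T]$ has corank 1, so $\nu$ is proportional to $\psi$. Hence $\sigma(x_t,Y_t)=0$ on $(0,T)$. Differentiating $2k$ times and using $(G_k)$, we obtain the Jacobi equation
$$\dot x=Y_t\bar u,\qquad(-1)^k\gamma_t\bar u+\sigma(x_t,Y_t^{(2k)})=0.$$
This is a homogeneous linear differential equation for $x$ with smooth coefficients. Its solution vanishes near $T$, hence on $(0,T)$, and so $\bar u=0$. □

## 5 Main Results

**Theorem 1 (The Threshold for Strong Minimality)** *Let the abnormal geodesic $\hat q$ be $k$-coercive for some $k\ge1$.*

*(1) If $\kappa=0$, then $\hat q$ is strictly $C^0$-minimal for every metric.*

*Now consider a metric for which the frame is orthonormal at the points of $\hat q$.*

*(2) If $\kappa<\infty$ and $\kappa\mu<1$, then $\hat q$ is strictly $C^0$-minimal. More precisely, for every $\theta>\kappa\mu$ the arc has a neighborhood in which all admissible paths from $q^0$ to $q^1$ satisfy*
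$$\operatorname{length}(q)-\operatorname{length}(\hat q)\ge(1-\theta)\,\mathcal E(q).$$

*(3) If the corank is 1, $\mu>0$ and $1<\kappa\mu\le\infty$, then $\hat q$ is not strongly minimal.*

The proof is in Section 7. For any given metric, a frame as in (2) and (3) exists once $\hat q$ is parametrized by arc length.

**Corollary 2** *A $k$-coercive abnormal geodesic of corank 1 is strongly minimal for every metric if and only if $\kappa=0$.*

*Proof.* Sufficiency is Theorem 1(1). Let $\kappa>0$, and fix a smooth $u\in\mathcal K\setminus0$. The component $b(t)$ of $Z_t(0)$ orthogonal to $f$ in $\mathbb R^n$ is not identically zero. Extend $b$ smoothly with values in $f^\perp$, and take a function $\phi$ equal to $x\cdot b(x_1)$ near the arc.

For the metric $e^{\lambda\phi}|\cdot|_0$ the frame is orthonormal along $\hat q$, and $\ell(u)=\text{const}+\lambda\int_0^T|b|^2dt$. Hence $\mu\to\infty$ as $\lambda\to\infty$, and Theorem 1(3) applies. □

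**Theorem 3 (The Sufficient Condition of Order $k$)** *If $\hat q$ is $k$-coercive and satisfies $(B_k)$, then $\kappa=0$. In particular, if $(L_k)$ and $(B_k)$ hold and $[0,T]$ contains no conjugate point, then $\hat q$ is strictly $C^0$-minimal for every metric.*

*Proof.* Substitute (4.2) into $C(u)$. The terms containing $R_t$ are $O(\|u\|_{-k}\,\omega(u)\|u\|)$. The others are multiples of
$$\int_0^T\psi[g_i^{a-1},[g_j^{b-1},g_l]](\hat q(t))\;I^au_i\,I^bu_j\,u_l\,dt,\qquad1\le a,b\le k.$$
By $(B_k)$ these vanish unless $a+b\ge k+1$, and then (2.2) bounds them by a constant times $\rho^{k+1/2}\|u\|^3$. Altogether,
$$|C(u)|\lesssim\rho^{1/2}\|u\|_{-k}\|u\|^2.$$
If $u\in\mathcal K$, $\|u\|=1$ and $Q(u)\to0$, then $\|u\|_{-k}\lesssim Q(u)^{1/2}$ and $\rho\to0$. So $\kappa=0$. The last assertion follows from Proposition 4.4(a) and Theorem 1(1). □

**Theorem 4 (Necessary Conditions)** *Let $\hat q$ have corank 1, and let it be weakly minimal and not normal. Then $Q$ is semidefinite on $\mathcal K$. Moreover, for every $k$, $(G_k)$ implies $(B_k)$.*

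The proof is in Section 7. No coercivity is assumed here. The first assertion is known [3].

**Theorem 5 (The Criterion of Minimality)** *Assume that $(L_k)$ holds, that all subarcs have corank 1, and that $\hat q$ is not normal for the given metric. The following are equivalent:*

*(a) every interior subarc is weakly minimal for the given metric;*

*(b) $(B_k)$ holds, and no interior subarc has a conjugate point;*

*(c) every interior subarc is strictly $C^0$-minimal for every metric.*

*Proof.* Theorem 3 gives (b)⇒(c), and (c)⇒(a) is trivial.

Assume (a). By density, $\ell(u)\neq0$ for some $u\in\mathcal K$ supported inside $(0,T)$. So all sufficiently large interior subarcs are not normal, and Theorem 4 applies to them. It gives $(B_k)$ on $(0,T)$, hence on $[0,T]$. It also shows that their second variations are semidefinite, hence nonnegative by (4.7). By density $Q\ge0$ on $\mathcal K$, and parts (c) and (a) of Proposition 4.4 give (b). □

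**Corollary 6 (Global Minimality of Short Subarcs)** *Assume $(L_k)$, and let $t\in(0,T)$. If $t$ is a point of independence and $(B_k)$ holds near $t$, then, for every metric, each sufficiently short subarc containing $t$ is the unique shortest admissible path in $M$ between its end-points, up to reparametrization.*

*If all subarcs have corank 1 and none is normal, both conditions are necessary for a subarc with $t$ in its interior to be weakly minimal.*

*Proof.* By Proposition 4.4(b) and Theorem 3, some subarc $\hat q|_J$ with $t$ in its interior is the unique shortest path in a neighborhood $U$. Any path which starts on $\hat q(J)$ and is shorter than $\operatorname{dist}(\hat q(J),M\setminus U)$ stays in $U$. Inserting a competitor of a short subarc into $\hat q|_J$ proves the first assertion. The second follows from Theorem 4, (4.7) and Proposition 4.4(c), applied to the minimal subarc. □

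## 6 Analytic 2-Distributions. Examples

**Theorem 6.1** *Let $r=1$, let $f,g$ be real analytic, and let $Q\not\equiv0$. Then there is a largest $k$ for which $(G_k)$ holds, and $k\le n-2$. For this $k$:*

*(1) If $(B_k)$ holds, which is automatic for $n\le4$, then for all but finitely many $t$ and for every metric, the sufficiently short subarcs containing $t$ are globally minimal.*

*(2) If $(B_k)$ fails, then no non-normal subarc of corank 1 is weakly minimal.*

*Proof.* The function $\sigma(Y_s,Y_t)$ is analytic, skew-symmetric and not identically zero. So it equals $(s-t)^{2k-1}b(s,t)$ with $b(t,t)\not\equiv0$, and this defines $k$. Away from the finitely many zeros of $b(t,t)$, condition $(L_k)$ holds locally for $\psi$ or for $-\psi$.

Points of independence exist by Proposition 4.4(b). By analyticity, all but finitely many points are such. The $k+1$ independent vectors lie in $\ker\psi$, so $k\le n-2$. Now (1) is Corollary 6. If $(B_k)$ fails, it fails on every subarc by analyticity, and Theorem 4 gives (2). □

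Both examples are on $\mathbb R^{k+2}$ and have the form
$$f=\partial_x+\sum_{j=1}^{k-1}y_j\partial_{y_{j+1}}+(\Pi_2+\Pi_3)\partial_z,\qquad g=\partial_{y_1},$$
where $\Pi_d(x,y)$ is a form of degree $d$ in $y$. A segment of the $x$-axis is an abnormal geodesic of corank 1, with $\psi=dz$. If $\dot v=0$, then $y_j=I^ju$, and $u\in\mathcal K$ means that $y$ vanishes at the final time. For such $u$ we have $\|u\|_{-k}=\|y_k\|$ and, when $u$ is small, $\psi F=\int(\Pi_2+\Pi_3)\,dx$. Comparing with the expansion (7.2) below for $su$, $s\to0$, we get on $\mathcal K$
$$Q(u)=\int\Pi_2\,dx,\qquad C(u)=\int\Pi_3\,dx+O\big(\|u\|_{-k}\,\omega(u)\|u\|\big).$$
In the $k$-coercive case the error term does not affect $\kappa$, by (2.2).

We use the metrics with $f\perp g$, $|g|=1$ and $|f|=e^{\lambda y_k}$. For them $\ell(u)=\lambda\int y_k\,dx$ on $\mathcal K$, so the segment is not normal when $\lambda\ne0$.

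**Example 6.1.** Let $k\ge2$, $\Pi_2=y_k^2$ and $\Pi_3=y_1^3$. For $k=2$ this system appears in Sussmann's work on controllability [17]. Condition $(L_k)$ holds with $\gamma_t=2$, and every segment is $k$-coercive. Also $\psi[g,[g,[f,g]]]=-6$.

If $k\ge3$ and $\lambda\ne0$, no segment is weakly minimal, by Theorem 4, although there are no conjugate points.

If $k=2$, every segment is strictly $C^0$-minimal for every metric, by Theorem 3. Yet no segment is rigid, that is, $W_{1,\infty}$-isolated up to reparametrization. Indeed, take $\Phi\in C_c^\infty(\mathbb R)$ with $\int(\Phi')^3\ne0$, and multiply it by a nonzero constant so that $\int(\Phi^2+(\Phi')^3)=0$. For an interior point $x_0$ and small $h$, the function $y_2=h^3\Phi((x-x_0)/h)$ defines an admissible path with the same end-points and $\sup|u|=O(h)$. So the equivalence of minimality and rigidity in [2, Theorem 5] fails at order 2.

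**Example 6.2.** Let $k=3$, $\Pi_2=y_3^2+x^8y_1^2$, $\Pi_3=xy_1^3$ and $-1\le x\le1$. The geodesic is 3-coercive, and its Legendre form vanishes only at $x=0$. We show that $0<\kappa<\infty$.

Let $u\in\mathcal K$, $\|u\|=1$ and $Q(u)=S^2$. By (2.2), $\|y_1\|\lesssim S^{1/3}$. Therefore
$$\|x^2y_1\|\le\big(\|x^4y_1\|\,\|y_1\|\big)^{1/2}\lesssim S^{2/3},\qquad\sup(xy_1)^2\le2\|y_1\|^2+2\|x^2y_1\|\lesssim S^{2/3}.$$
Hence $|\int xy_1^3|\le\sup|xy_1|\,\|y_1\|^2\lesssim S$, and $\kappa<\infty$.

Conversely, take $y_3=h^3\Phi((x-\sqrt h)/h)$ with $\Phi\in C_c^\infty(\mathbb R)$ and $\int(\Phi'')^3\ne0$. Then $\|u\|^2$, $Q(u)$ and $|\int xy_1^3|$ have the exact orders $h$, $h^7$ and $h^{9/2}$. So $\kappa>0$.

Since $\mu$ is a positive multiple of $|\lambda|$, Theorem 1 gives a number $\lambda_*\in(0,\infty)$ such that the segment is strictly $C^0$-minimal for $|\lambda|<\lambda_*$ and not strongly minimal for $|\lambda|>\lambda_*$.

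## 7 Proofs of Theorems 1 and 4

For a control $\xi=(\dot v,u)$ and a fixed $k\geq1$, write
$$\varepsilon=\|\xi\|,\qquad V=\|\dot v\|_{L_1},\qquad\omega=\omega(u),\qquad N=\|u\|_{-k}.$$
The last three quantities are $O(\varepsilon)$.

**Lemma 7.1 (Expansion of the End-Point Mapping)** *For $\varepsilon\le1$,*
$$F(\xi)=v(T)f+Z_T(0)+O(\omega\varepsilon),\tag{7.1}$$
$$\psi F(\xi)=Q(u)+C(u)+O\big(N|Au|+(N+V+\varepsilon^2)\,\omega\varepsilon+V^2\varepsilon\big).\tag{7.2}$$
*If $F(\xi)=0$, then for every fixed 1-form $\alpha$*
$$\int_q\alpha-\int_{\hat q}\alpha=\ell_\alpha(u)+O\big((V+\omega)\varepsilon\big).\tag{7.3}$$

*Proof.* The curve $p(t)=q(t)-(t+v(t))f$ solves $\dot p=\tilde X_t(p)$, where $\tilde X_t=Y_{t+v(t)}u(t)$. Let $\tilde Z_t=\int_0^t\tilde X_s\,ds$. The function $t\mapsto Y_{t+v(t)}-Y_t$ has supremum and total variation $O(V)$. Hence, integrating by parts for the second estimate,
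$$\tilde X_t-X_t=O(V|u(t)|),\qquad\tilde Z_t-Z_t=O(V\omega).\tag{7.4}$$
In particular $\tilde Z_t=O(\omega)$ and $\tilde Z_T=O(N+V)$. Also
$$p(t)=\tilde Z_t(p(t))-\int_0^tD\tilde Z_s(p(s))\,\dot p(s)\,ds=O(\omega).$$
So $p(T)=\tilde Z_T(0)+O(\omega\varepsilon)$, which gives (7.1). The left side of (7.3) equals $\int\sum\alpha'(g_i)(q(t))u_i\,dt$, and $|q(t)-\hat q(t)|\lesssim V+\omega$. This gives (7.3).

For (7.2), iterate three times the identity $\varphi(p(t))=\varphi(0)+\int_0^t(\tilde X_s\varphi)(p(s))\,ds$, and replace $p$ by $0$ in the triple integral. We obtain
$$\psi F(\xi)=\Big(\tilde Z_T+\int_0^T\tilde Z_t\tilde X_t\,dt+\int_0^T\tilde Z_t\tilde X_t(\tilde Z_T-\tilde Z_t)\,dt\Big)\chi(0)+O(\omega\varepsilon^3).$$
The first term is $O(V^2\varepsilon)$, because the smooth function $s\mapsto\psi Y_s(0)$ vanishes on $[0,T]$. The identities
$$2Z\dot Z=[Z,\dot Z]+\tfrac d{dt}Z^2,\qquad-3Z\dot ZZ=[Z,[Z,\dot Z]]-\tfrac d{dt}Z^3$$
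turn the sum of the two integrals into
$$\frac12\int_0^T[\tilde Z,\tilde X]\,dt+\frac13\int_0^T[\tilde Z,[\tilde Z,\tilde X]]\,dt+\frac12\tilde Z_T^2+\Big(\int_0^T\tilde Z\tilde X\,dt\Big)\tilde Z_T-\frac13\tilde Z_T^3.$$
The last two terms contribute $O((N+V)\omega\varepsilon)$. By (7.4), removing the tildes from the first three costs $O(V\omega\varepsilon)$. Finally, $Z_T^2\chi(0)=O(N|Au|)$ by (4.1). □

**Proof of Theorem 1, parts (1) and (2).** Let $\kappa<\infty$. By (3.1) and the comparison of $\mathcal E$ with $\mathcal E_0$, it suffices to prove the following. For every 1-form $\alpha$ and every $\theta>\kappa\mu(\alpha)$, all admissible paths from $q^0$ to $q^1$ in some neighborhood of the arc satisfy
$$\Big|\int_q\alpha-\int_{\hat q}\alpha\Big|\le\theta\,\mathcal E_0(q).\tag{7.5}$$

*Step 1: a priori bounds.* Consider any sequence of such paths in $\mathcal O$ with $0<\mathcal E_0\to0$, parametrized as in Lemma 3.2. Then $\varepsilon\to0$. From (7.1) and (3.2),
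$$|Au|\lesssim\omega\varepsilon,\qquad V\lesssim N+\varepsilon^2.$$
Write $u=u'+z$ as in (4.3), and put $S=Q(u')^{1/2}\lesssim\varepsilon$. Coercivity gives $N\lesssim S+\omega\varepsilon$. By (7.2) and (4.5),
$$S^2+C(u')=O\big((S+\varepsilon^2)\,\omega\varepsilon+(S+\varepsilon^2)^2\varepsilon\big).\tag{7.6}$$

Fix $K>\kappa$ with $K\mu(\alpha)<\theta$. By the definition of $\kappa$, homogeneity and the bound $|C(y)|\lesssim\|y\|^3$, there is a $K'$ such that
$$|C(y)|\le KQ(y)^{1/2}\|y\|^2+K'Q(y)^{3/2},\qquad y\in\mathcal K.\tag{7.7}$$
Together these give $S^2\lesssim S\varepsilon^2+\varepsilon^4+\varepsilon S^2$, so $S\lesssim\varepsilon^2$. Therefore $N,V=O(\varepsilon^2)$, and (2.3) shows that $\omega(u)$ and $\omega(u')$ are $o(\varepsilon)$. Now (7.6) reads $S^2=-C(u')+o(\varepsilon^4)$.

*Step 2: the sharp constant.* Let $w=\varepsilon^{-2}u'$, so that $Q(w)$ is bounded. Fix $e\in\mathcal K$ with $Q(e)=K^2/4$. By (4.5),
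$$C(u'-\varepsilon^2e)=C(u')+o(\varepsilon^4).$$
Apply (7.7) to $y=u'-\varepsilon^2e$, whose norm is at most $\varepsilon(1+o(1))$. We get
$$Q(w)\le KQ(w-e)^{1/2}+o(1)\le Q(w-e)+\frac{K^2}4+o(1).$$
Expanding $Q(w-e)$ yields
$$\limsup Q(w,e)\le\frac K2\,Q(e)^{1/2}.$$
By homogeneity this holds for all $e\in\mathcal K$. Since $Q(w)$ is bounded, it holds for all $e$ in the completion of $\mathcal K$ in the norm $Q^{1/2}$. There $\ell_\alpha$ is represented by a vector of norm $\mu(\alpha)$, so $\limsup|\ell_\alpha(w)|\le K\mu(\alpha)/2$.

By (7.3), the difference in (7.5) is $\varepsilon^2(\ell_\alpha(w)+o(1))$. By (3.2), $\varepsilon^2=2\mathcal E_0+O(\varepsilon^4)$. As the sequence was arbitrary, there is a $d>0$ such that (7.5) holds for all paths in $\mathcal O$ with $\mathcal E_0\le d$.

*Step 3: large excess.* Choose a function $\varphi$ with $d\varphi=\alpha$ at the points of the $x_1$-axis, namely
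$$\varphi(x)=\int_0^{x_1}\alpha_1(sf)\,ds+\sum_{j\ge2}\alpha_j(x_1f)\,x_j.$$
For paths within distance $h$ of the arc, the left side of (7.5) is $|\int_q(\alpha-d\varphi)|\lesssim hL_0\lesssim h(1+\mathcal E_0)$. For small $h$ this is at most $\theta\mathcal E_0$ whenever $\mathcal E_0\ge d$. □

All our shorter paths come from the next lemma.

**Lemma 7.2** *Let the corank be 1 and fix $k$. Suppose that, for a sequence $\delta\to0$, we are given segments $u^s$, $0\le s\le1$, of smooth elements of $\mathcal K$ with*
$$\|u^s\|=O(\delta),\qquad\|u^s\|_{-k}=O(\delta^2).$$
*Suppose that the values of $\delta^{-4}(Q+C)(u^s)$ at $s=0$ and $s=1$ have opposite signs and stay away from zero. Then, for small $\delta$, there are an $s$ and an admissible path $q$ from $q^0$ to $q^1$ whose control is uniformly within $O(\delta^2)$ of $(0,u^s)$, and*
$$\mathcal E_0(q)\le\tfrac12\|u^s\|^2+o(\delta^2),\qquad\operatorname{length}(q)-\operatorname{length}(\hat q)=\mathcal E(q)+\ell(u^s)+o(\delta^2).$$

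*Proof.* Choose the constant $c^s=O(\delta^2)$ so that $\xi^s=(c^s,u^s)\in\ker F'(0)$. By (2.3), $\omega(u^s)=o(\delta)$, and by (7.1), $F(\xi^s)=o(\delta^2)$.

Let $\pi$ be a projection onto $\ker\psi=\operatorname{Im}F'(0)$. Take a space of smooth controls which $F'(0)$ maps isomorphically onto $\ker\psi$. The implicit function theorem gives $\zeta^s=o(\delta^2)$ in this space, continuous in $s$, with $\pi F(\xi^s+\zeta^s)=0$.

For the corrected control we have $N,V=O(\delta^2)$, $|Au|=o(\delta^2)$ and $\omega=o(\delta)$. By (7.2) and (4.5),
$$\psi F(\xi^s+\zeta^s)=(Q+C)(u^s)+o(\delta^4).$$
So this function vanishes at some $s$, and there $F=0$. The two estimates follow from (3.1), (7.3) and the inequality
$$\sqrt{(1+\dot v)^2+|u|^2}-(1+\dot v)\le\frac{|u|^2}{2(1+\dot v)}.\qquad\square$$

**Proof of Theorem 1, part (3).** Choose $0<K<\kappa$ and $\theta\in(0,1)$ such that $K\mu\big((1-\theta)^2-\sqrt{2\theta}\big)>1$. Fix a smooth $e\in\mathcal K$ with
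$$Q(e)^{1/2}=\tfrac12(1-\theta)K,\qquad\ell(e)\le-(1-\theta)\,\mu\,Q(e)^{1/2}.$$

There are smooth unit vectors $y\in\mathcal K$ with $Q(y)\to0$ and $C(y)\le-KQ(y)^{1/2}$. Put $\delta=2Q(y)^{1/2}/K$ and $\eta=\delta y$. Then
$$\|\eta\|=\delta,\qquad Q(\eta)=\tfrac14K^2\delta^4,\qquad C(\eta)\le-\tfrac12K^2\delta^4.$$
Let $\bar\eta=\eta-ce$ be $Q$-orthogonal to $e$; here $c=O(\delta^2)$. Set $u^s=s\bar\eta+\delta^2e$. Then $\|u^s\|\le\delta+O(\delta^2)$, and coercivity gives $\|u^s\|_{-k}=O(\delta^2)$. By (2.3) and (4.5),
$$(Q+C)(u^0)=\delta^4\big(Q(e)+o(1)\big),\qquad(Q+C)(u^1)\le\delta^4\big(Q(e)-\tfrac14K^2+o(1)\big).$$
So Lemma 7.2 applies.

Bessel's inequality gives $|\ell(\bar\eta)|\le\sqrt{2\theta}\,\mu\,Q(\bar\eta)^{1/2}$. The paths of Lemma 7.2 tend to $\hat q$ in $W_{1,1}$, so $\mathcal E\le(1+o(1))\mathcal E_0$ for them. Therefore
$$\operatorname{length}(q)-\operatorname{length}(\hat q)\le\frac{\delta^2}2\Big(1-K\mu\big((1-\theta)^2-\sqrt{2\theta}\big)+o(1)\Big)<0.\qquad\square$$

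It remains to show that a failure of $(B_k)$ is detected by the third variation.

**Lemma 7.3** *Suppose that $(G_k)$ holds and $(B_k)$ fails. Then there are $0\le m\le k-2$, $t_0\in(0,T)$ and $\Phi\in C_c^\infty(\mathbb R;\mathbb R^r)$ such that $u_h(t)=\Phi^{(2k)}((t-t_0)/h)$ satisfies, as $h\to0$,*
$$Q(u_h)=O(h^{2k+1}),\qquad C(u_h)=c_0h^{m+3}+O(h^{m+4}),\quad c_0\ne0.$$

*Proof.* Put $\beta_{ijl}^{abc}(t)=\psi[g_i^a,[g_j^b,g_l^c]](\hat q(t))$. Let $m$ be the least value of $a+b+c$ for which one of these functions is not identically zero, and let $t_0\in(0,T)$ be a point where that function is nonzero.

For any $\Phi$, formula (4.2) with $2k$ in place of $k$ gives
$$Z_t=\sum_{a=0}^{2k-1}(-1)^ah^{a+1}\,Y_t^{(a)}\,\Phi^{(2k-1-a)}\Big(\frac{t-t_0}h\Big)+O(h^{2k+1}).$$
With $(G_k)$ this yields the estimate of $Q$. With the minimality of $m$ it yields $C(u_h)=c_0(\Phi)h^{m+3}+O(h^{m+4})$, where $c_0$ is a cubic form. Suppose that $c_0\equiv0$.

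For three curves $Z^1,Z^2,Z^3$ of vector fields, the Jacobi identity gives
$$\sum_{\tau\in S_3}[Z^{\tau_1},[Z^{\tau_2},\dot Z^{\tau_3}]]=3[Z^1,[Z^3,\dot Z^2]]+3[Z^2,[Z^3,\dot Z^1]]+\frac d{dt}\big([Z^1,[Z^2,Z^3]]+[Z^2,[Z^1,Z^3]]\big).$$
Use it to polarize $c_0$ on scalar functions $\Phi_1,\Phi_2,\Phi_3$ placed in the components $i,j,l$. The boundary term is $O(h^{6k+3})$. So, with the coefficients evaluated at $t_0$,
$$\sum_{a+b=m}\int_{\mathbb R}\Big(\beta_{ilj}^{ab0}\,\Phi_1^{(2k-1-a)}\Phi_2^{(2k)}+\beta_{jli}^{ab0}\,\Phi_2^{(2k-1-a)}\Phi_1^{(2k)}\Big)\Phi_3^{(2k-1-b)}=0.$$

Move all derivatives off $\Phi_3$. Then a bilinear differential expression in $\Phi_1,\Phi_2$ with constant coefficients vanishes identically, and so does its symbol. This means that
$$\sum_{a+b=m}\big(\beta_{ilj}^{ab0}\lambda_1^{-a-1}+\beta_{jli}^{ab0}\lambda_2^{-a-1}\big)\lambda_3^{-b-1}=0$$
for all nonzero $\lambda_1,\lambda_2,\lambda_3$ with sum zero. Take $\lambda_3=1$ and $\lambda_2=-1-\lambda_1$. The principal part at $\lambda_1=0$ shows that $\beta_{ilj}^{ab0}(t_0)=0$ whenever $a+b=m$.

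For $a+b+c=m-1$, differentiating the identity $\beta^{abc}\equiv0$ gives
$$\beta^{a,b,c+1}=-\beta^{a+1,b,c}-\beta^{a,b+1,c}.$$
By induction on $c$, all the $\beta^{abc}(t_0)$ with $a+b+c=m$ vanish. This contradicts the choice of $t_0$. □

**Proof of Theorem 4.** Suppose first that $Q$ takes both signs on $\mathcal K$. Since $\ell\not\equiv0$ on $\mathcal K$, there are smooth $e^\pm\in\mathcal K$ with $\pm Q(e^\pm)>0$ and $\ell(e^\pm)<0$. Lemma 7.2, applied to $u^s=\delta^2((1-s)e^-+se^+)$, gives shorter paths whose controls tend to zero uniformly. This contradicts weak minimality.

Suppose next that $(G_k)$ holds and $(B_k)$ fails. Take $u_h$ from Lemma 7.3. We have $\|u_h\|=O(h^{1/2})$, $\omega(u_h)=O(h)$ and $\|u_h\|_{-2k}=O(h^{2k+1/2})$. By (4.3) and (4.5), used with $2k$ in place of $k$, the component $u_h'\in\mathcal K$ satisfies these estimates and those of Lemma 7.3.

Put $\eta=h^{m+3/2}u_h'$ and $\delta=h^{m+2}$. Since $k\ge m+2$,
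$$\sup|\eta|\to0,\qquad\|\eta\|=O(\delta),\qquad\|\eta\|_{-2k}=o(\delta^2),$$
$$Q(\eta)=O(\delta^4),\qquad C(\eta)=(c_0+o(1))\,h^{-1/2}\delta^4.$$

Fix a smooth $e\in\mathcal K$ and let $u^s=(2s-1)\eta+\delta^2e$. By (4.5),
$$(Q+C)(u^s)=(2s-1)^3C(\eta)+O(\delta^4).$$
So Lemma 7.2 applies, with $2k$ in place of $k$. By (2.1), $\ell(\eta)=o(\delta^2)$. The resulting paths tend to $\hat q$ in $W_{1,\infty}$ and satisfy
$$\operatorname{length}(q)-\operatorname{length}(\hat q)\le\delta^2\big(c_1+\ell(e)+o(1)\big),$$
where $c_1$ does not depend on $e$. Since $\hat q$ is not normal, we may choose $e$ with $\ell(e)<-c_1$. This again contradicts weak minimality. □
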